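\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite,theorem}
\usepackage{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}_{\bm{\phi}}}
\newcommand{\A}{\bm{A}}
\newcommand{\B}{\bm{B}}
\newcommand{\W}{\bm{W}}
\newcommand{\s}{\bm{s}}
\newcommand{\h}{\bm{h}}
\newcommand{\x}{\bm{x}}
\newcommand{\one}{\bm{1}}
\newcommand{\ttt}{\textup{\sf T}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{\emph{Proof of #1:}}}
\newcommand{\done}{\hfill$\blacksquare$}

\newtheorem{Fact}{Fact}
\newtheorem{Lemma}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Def}{Definition}
\newtheorem{Corollary}{Corollary}
\theorembodyfont{\rmfamily}
\newtheorem{Remark}{Remark}

\begin{document}

\title{Learning Nonlinear Mixtures Without Invertibility: Identifiability and Sharp Channel Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}
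\maketitle

\begin{abstract}
In a post-nonlinear mixture, each of $M$ channels applies its own unknown function to a convex combination of $r$ basis entries. The existing identifiability theorems for this model require every function to be invertible, and they rely on second derivatives. This work removes both requirements. The distortions may fold, oscillate, jump, wrap around or saturate: we allow any Borel function that is countable-to-one outside finitely many flat intervals. For $r\ge3$ and almost every mixing matrix, the distortions, the matrix and the latent vectors are identifiable up to affine maps, provided that $r+1$ channels are unsaturated at almost every latent point. For continuously differentiable distortions with isolated critical points, $r$ channels suffice among continuously differentiable models. Both counts are optimal. We also give a deterministic condition for identifiability, which is necessary and sufficient in the invertible case. When the distortions are neural networks, a least-squares criterion is exact from finitely many samples.
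\end{abstract}

\section{Introduction}

Many kinds of data, such as hyperspectral pixels and the word frequencies of documents, are well described as convex combinations of a few basis vectors. The weights of the combination carry a physical meaning, so it matters whether the data determine them. For the linear mixture model (LMM), convex geometry gives a satisfactory answer \cite{fu2015}.

Real sensors distort their inputs. In the post-nonlinear model, each channel passes its mixture through an unknown function. This model was first studied for independent sources \cite{taleb,achard}. Yang, Fu, Sidiropoulos and Huang \cite{yang} replaced independence by the simplex constraint. Their main theorem identifies the distortions up to affine maps, provided that the compositions of the learned and the true functions are all convex or all concave. Lyu and Fu removed this proviso for generic mixing matrices \cite{lyu2021}, and later replaced the simplex constraint by a null-space constraint \cite{lyu2022}. They also bounded the residual nonlinearity for finite samples.

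All of these results assume that \emph{every distortion is invertible}. This excludes a sensor that clips, rectifies, has a dead zone, responds periodically or wraps around. Such sensors have been studied when the distortion is known \cite{shah,sechaud}. Kivva et al.\ \cite{kivva} treat unknown decoders under weakened forms of injectivity, with a piecewise affine decoder and a Gaussian mixture prior. We ask whether a mixture can be identified when the distortions are unknown and non-invertible, and the latent distribution is also unknown.

The new difficulty is that an observed value has many preimages. A wrong model can use different inverse branches in different parts of the latent space. Thus the functional equation behind the earlier theorems holds only on unknown measurable pieces, where it cannot be differentiated. Moreover, the pieces can sometimes be rearranged without changing the data distribution. We show that one additional channel generically prevents this.

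\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Identification without invertibility.} We obtain the conclusion of the main theorem of \cite{yang} without invertibility, continuity, convexity or sign conditions (Theorem~\ref{thm:main}). For generic mixing without saturation we need $M\ge r+1$, which is also the number of channels that the incoherence assumption of \cite{yang} requires.
\item \textbf{Sharp channel counts.} The count $r+1$ cannot be lowered, even for Lipschitz distortions. Under a first-order smoothness assumption it drops to $r$, which is again optimal (Proposition~\ref{prop:sharp}).
\item \textbf{Exact recovery from finite data.} If the distortions are one-hidden-layer networks with weights of arbitrary sign, least squares recovers the model once there are more samples than parameters (Corollary~\ref{cor:finite}).
\end{enumerate}

\paragraph{Notation.}
Vectors and matrices are bold, $[M]=\{1,\dots,M\}$, and $\one$ is the all-one vector. We write $\cH=\{\s\in\R^r:\one^\ttt\s=1\}$ and $\Delta_r=\{\s\in\cH:\s\ge\bm0\}$. For subsets of $\cH$, the terms ``open'', ``null'' and ``almost every'' (a.e.) refer to the topology and the Lebesgue measure of $\cH$. The rows of $\A$ and $\B$ are $\bm a_i^\ttt$ and $\bm b_i^\ttt$. They define the affine functions $\ell_i(\s)=\bm a_i^\ttt\s$ and $m_i(\h)=\bm b_i^\ttt\h$ on $\cH$. The maps $\bm\phi=[\phi_1,\dots,\phi_M]^\ttt$ and $\bm\psi$ act element-wise. Finite sets count as countable.

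\section{Preliminaries}

We first recall the linear theory. The LMM is $\bm X=\A\bm S$, where $\A\in\R^{M\times r}$ and the columns of $\bm S$ lie in $\Delta_r$. As in \cite{yang}, $r$ is known throughout.

\begin{Def}{(Sufficiently scattered, \cite{fu2015})}
A nonnegative matrix $\bm S$ is sufficiently scattered if the cone generated by its columns contains $\{\bm y:\one^\ttt\bm y\ge\sqrt{r-1}\,\|\bm y\|_2\}$, and is not contained in the cone generated by any orthogonal matrix other than a permutation matrix.
\end{Def}

\begin{Theorem}{(\cite{fu2015})}\label{thm:volmin}
Let $\A$ and $\bm S$ have rank $r$, and let $\bm S$ be sufficiently scattered. Every minimizer of $\det(\B^\ttt\B)$ subject to $\bm X=\B\bm H$, $\bm H\ge\bm0$ and $\one^\ttt\bm H=\one^\ttt$ has $\bm H$ equal to $\bm S$ up to a row permutation.
\end{Theorem}

It is therefore enough to recover $\bm S$ up to an invertible linear map. For invertible distortions, the following is known. In \cite{yang}, a tall full-rank matrix is called incoherent if its range contains no coordinate vector.

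\begin{Theorem}{(\cite{yang,lyu2021})}\label{thm:old}
Let $M\ge r\ge3$, let the $\phi_i$ be invertible and twice differentiable, and let $k_i=f_i\circ\phi_i$ be twice differentiable with
\begin{equation}\label{eq:sum}
\sum_{i=1}^M k_i(\bm a_i^\ttt\s)=1\qquad\text{for all }\s\in\operatorname{int}\Delta_r .
\end{equation}
Then each $f_i$ is an affine function of $\phi_i^{-1}$ on the range of the data, in either of two cases:
\begin{enumerate}[label=(\alph*)]
\item $\A$ is nonnegative and incoherent and has two positive columns, and the $k_i$ are all convex or all concave \cite{yang};
\item $\A$ lies outside a null set and $M\le r(r-1)/2$ \cite{lyu2021}.
\end{enumerate}
\end{Theorem}

For larger $M$, equation \eqref{eq:sum} has non-affine solutions, and \cite{lyu2021} imposes it on blocks of $r$ channels instead. Our proofs do not use Theorem~\ref{thm:old}.

\section{The non-invertible mixture model}

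\subsection{The model}

The data are generated as
\begin{equation}\label{eq:model}
\x=\Phi(\s):=\bm\phi(\A\s),\qquad\s\in\Omega .
\end{equation}

\begin{Def}{(Admissible distortion)}
A Borel function $\phi:\R\to\R$ is admissible if there are finitely many disjoint open intervals, possibly none, such that $\phi$ is constant on each of them and takes every value at most countably often outside their union. This union is the flat set of $\phi$.
\end{Def}

Borel injections, analytic functions, $|t|$, $t\bmod1$, $\max(t,0)$ and clipped versions of these are all admissible. A Borel function with a nonzero derivative a.e.\ becomes admissible after a change on a null set, because a point with nonzero derivative is isolated in its level set.

A \emph{model} is a triple $(\bm\phi,\A,\Omega)$ satisfying the following assumptions.
\begin{enumerate}[label=(A\arabic*)]
\item Each $\phi_i$ is admissible. Its flat set is denoted by $F_i$.
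\item $\A\in\R^{M\times r}$, and no $\ell_i$ is constant on $\cH$.
\item $\Omega$ is a nonempty connected open subset of $\cH$.
\end{enumerate}
The Dirichlet setting of \cite{yang} has $\Omega=\operatorname{int}\Delta_r$. Assumption (A3) also allows latent vectors that fill only an unknown part of the simplex.

Channel $i$ is \emph{active} at $\s$ if $\ell_i(\s)\notin F_i$. A set $J\subseteq[M]$ is a \emph{pattern} if it is exactly the set of active channels on a subset of $\Omega$ of positive measure. Without flat intervals, the only pattern is $[M]$.

A set $I$ of channels is \emph{dependent} if some nontrivial linear combination of the $\ell_j$, $j\in I$, is constant on $\cH$. It is \emph{spanning} if it contains $r-1$ independent channels, that is, if the $\ell_j$, $j\in I$, separate the points of $\cH$. Two channels are \emph{parallel} if they are equal or form a dependent pair. We write $J_{-i}$ for the set of channels in $J$ that are not parallel to $i$. The matrix $\A$ is in \emph{general position} if every set of at most $r-1$ channels is independent.

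\subsection{Functional equations on measurable sets}

The first lemma solves an equation of the form \eqref{eq:sum} when it holds only on a Borel set.

\begin{Lemma}\label{lem:fe}
Let $I$ be a minimal dependent set with $|I|\ge3$, and let $k_j:\R\to\R$, $j\in I$, be Borel. Suppose that $\sum_{j\in I}k_j(\ell_j(\s))$ is constant on a Borel set $E\subseteq\cH$. Then for each $i\in I$ there is a countable family of affine functions such that, for a.e.\ $\s\in E$, one of them agrees with $k_i$ at $\ell_i(\s)$.
\end{Lemma}

The second lemma will be used to join the affine pieces.

\begin{Lemma}\label{lem:cell}
Let $r\ge3$ and let $V\subseteq\cH$ be open and convex. Let $m_0,m_1,\dots,m_p$ be nonconstant affine functions, with none of $m_1,\dots,m_p$ parallel to $m_0$. For $j\ge1$, let $\gamma_j$ be a Borel map from $m_j(V)$ to a countable set. Call the level sets of $\h\mapsto(\gamma_j(m_j(\h)))_{j\ge1}$ cells. Then every $t_0\in m_0(V)$ lies in an open interval $L\subseteq m_0(V)$ for which some cell $C$ of positive measure has the following property: a Borel set that contains $m_0(\h)$ for a.e.\ $\h\in C$ contains a.e.\ point of $L$.
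\end{Lemma}

Both lemmas rest on classical ideas. Lemma~\ref{lem:fe} is close to a theorem of Ishiguro \cite{ishiguro}, and its proof uses the majority argument familiar from linearity testing \cite{blr}. Lemma~\ref{lem:cell} is a variant of the theorem of Steinhaus \cite{steinhaus}; see \cite{jarai} for the use of such theorems in functional equations. All proofs are in the appendix.

\subsection{Non-invertible mixture model identification}

If $\phi_i$ is not injective, no $f_i$ makes $f_i\circ\phi_i$ a nonconstant affine function. The criterion \eqref{eq:sum} must therefore be replaced. We let the learner propose a second model $(\bm\psi,\B,\Omega')$ with the same $M$ and $r$, in which $\psi_i$ plays the role of $f_i^{-1}$. Write $\Psi(\h)=\bm\psi(\B\h)$.

\begin{Def}{(Matching)}
Two models match if
\begin{enumerate}[label=(C\arabic*)]
\item $\Phi(\s)\in\Psi(\Omega')$ for a.e.\ $\s\in\Omega$, and $\Psi(\h)\in\Phi(\Omega)$ for a.e.\ $\h\in\Omega'$;
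\item they have the same patterns.
\end{enumerate}
\end{Def}

\begin{Remark}
Matching is weaker than equality of the data distributions. Let $\s$ and $\h$ be random points of $\Omega$ and $\Omega'$ with positive densities, and suppose that $\Phi(\s)$ and $\Psi(\h)$ have the same distribution. The two images are analytic sets, hence measurable for this distribution, and (C1) follows. Almost surely, channel $i$ is inactive exactly when its output is an atom of the $i$th marginal. This gives (C2).

Matching also includes the block criterion of \cite{lyu2021}. Let $M=r$, let $\A$ be invertible, and let $\phi_i$ and $f_i$ be homeomorphisms of $\R$ satisfying \eqref{eq:sum}. By invariance of domain, $(\bm f^{-1},\bm I,\bm f(\Phi(\operatorname{int}\Delta_r)))$ is a matching model.
\end{Remark}

\begin{Def}{(Identifiability)}\label{def:id}
A model is identifiable if, for every matching model, there are an invertible $\W$ with $\one^\ttt\W=\one^\ttt$, an invertible $\bm D=\operatorname{diag}(d_1,\dots,d_M)$ and a vector $\bm c$ such that
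\begin{enumerate}[label=(\alph*)]
\item $\B\W=\bm D\A+\bm c\one^\ttt$;
\item $\psi_i(d_it+c_i)=\phi_i(t)$ for every $i$ and a.e.\ $t\in\ell_i(\Omega)$;
\item $\Omega'=\W\Omega$ up to a null set, and for a.e.\ $\s\in\Omega$ the unique $\h\in\Omega'$ with $\Psi(\h)=\Phi(\s)$ is $\h=\W\s$.
\end{enumerate}
\end{Def}

For invertible functions, (b) reads $\psi_i^{-1}=d_i\phi_i^{-1}+c_i$, which is the conclusion of Theorem~\ref{thm:old}.

The obstacles to identifiability are the local symmetries of the distortions. Let $G_i$ be the group generated by the affine bijections $g$ of $\R$ such that $\phi_i(g(t))=\phi_i(t)$ on a subset of $\R\setminus F_i$ of positive measure. For example, the group of the cosine consists of the maps $t\mapsto\pm t+2\pi n$, $n\in\mathbb Z$.

\begin{Def}{(Nonlinear incoherence)}
A set $K$ of channels is rigid if the identity is the only affine bijection $T$ of $\cH$ such that, for each $j\in K$, we have $\ell_j\circ T=g_j\circ\ell_j$ with $g_j\in G_j$. A model is incoherent if every pattern $J$ is nonempty and $J_{-i}$ is rigid for all $i\in J$.
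\end{Def}

\begin{Theorem}{(Main results)}\label{thm:main}
Let $r\ge3$ and let $\phi_1,\dots,\phi_M$ be admissible. There is a null set $\cN\subseteq\R^{M\times r}$ such that the following hold for every model $(\bm\phi,\A,\Omega)$ in which each channel belongs to some pattern.
\begin{enumerate}[label=(\roman*)]
\item If the model is incoherent, it is identifiable.
\item If $\A\notin\cN$ and at least $r+1$ channels are active at a.e.\ $\s\in\Omega$, the model is identifiable. In particular, $M\ge r+1$ suffices for arbitrary countable-to-one Borel distortions.
\item Suppose that $\A\notin\cN$, $M\ge r$, $\Omega$ is bounded, and each $\phi_i$ is $C^1$ with finitely many critical points in every bounded interval. Then (a)--(c) of Definition~\ref{def:id} hold for every matching model whose functions $\psi_i$ are $C^1$.
\end{enumerate}
\end{Theorem}

No rank, genericity or incoherence condition is imposed on the learned model. The active channels may vary with $\s$, and no channel has to be active everywhere. We also do not assume that $\Phi$ is injective. Its injectivity a.e.\ is part of the conclusion.

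\begin{Remark}
If $\Omega=\Omega'=\operatorname{int}\Delta_r$, then $\W$ is a permutation matrix. Indeed, open convex sets that agree up to a null set are equal, so $\W$ permutes the vertices of $\Delta_r$. If $\Omega\subseteq\Delta_r$ is unknown, Theorem~\ref{thm:volmin} applied to $\W\bm S$ removes $\W$ whenever $\bm S$ is sufficiently scattered.
\end{Remark}

\subsection{Feasibility of incoherence}

The matching criterion is always feasible, since the true model satisfies it. It remains to say when a model is incoherent.

\begin{Prop}\label{prop:rigid}
Let $r\ge3$ and let the $\phi_i$ be admissible.
\begin{enumerate}[label=(\alph*)]
\item A rigid set is spanning. The converse holds if each $\phi_i$ is injective outside the union of $F_i$ and a finite set.
\item There is a null set $\cN$ outside which $\A$ is in general position and every set of at least $r$ channels is rigid.
\end{enumerate}
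\end{Prop}

Part (a) gives conditions that involve no unspecified null set. For strictly monotone responses with clipping or dead zones, $r$ active channels suffice for \emph{every} $\A$ in general position. For invertible Borel distortions, it suffices that $[M]_{-i}$ be spanning for each $i$. This holds for every $\A$ without parallel pairs of channels that is incoherent in the sense of \cite{yang}, because such a matrix keeps full column rank when any row is deleted.

\subsection{Learning algorithm}

The networks in \cite{yang} have positive weights in order to be invertible. We place the networks in the decoder and drop the sign constraints. Let
\[
\mathcal F=\Big\{t\mapsto\delta+\sum_{k=1}^q\alpha_k\tanh(\beta_kt+\eta_k)\ :\ \alpha_k,\beta_k,\eta_k,\delta\in\R\Big\}.
\]
Given $\x_1,\dots,\x_N$, first solve
\begin{equation}\label{eq:ls}
\min_{\psi_i\in\mathcal F,\ \B,\ \h_1,\dots,\h_N}\ \sum_{n=1}^N\|\x_n-\bm\psi(\B\h_n)\|_2^2
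\qquad\text{s.t.}\quad\one^\ttt\h_n=1,\ n\in[N].
\end{equation}
Then apply the volume minimization of Theorem~\ref{thm:volmin} to $[\h_1,\dots,\h_N]$. The lemmas behind Theorem~\ref{thm:main}, together with a dimension count in the manner of Sontag \cite{sontag}, give the following guarantee.

\begin{Corollary}\label{cor:finite}
Let $M\ge r\ge3$, let $\phi_i\in\mathcal F$ be nonconstant, and let $\A\notin\cN$. Suppose that $(\s_1,\dots,\s_N)$ has a density on $\Delta_r^N$, that $\x_n=\Phi(\s_n)$, and that
\[
N>M(3q+r+1).
\]
Almost surely, every global minimizer of \eqref{eq:ls} satisfies (a) and (b) of Definition~\ref{def:id} with $\Omega=\cH$, and $\h_n=\W\s_n$ for all $n$. If $\bm S$ is sufficiently scattered, the procedure returns $\bm S$ up to a row permutation.
\end{Corollary}

The finite-sample bounds of \cite{lyu2021,lyu2022} leave a residual of order $N^{-1/4}$. Corollary~\ref{cor:finite} leaves none, but it requires the true distortions to lie in $\mathcal F$, which \cite{lyu2022} does not. Problem \eqref{eq:ls} is nonconvex, and we make no claim about the cost of solving it.

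\section{Examples of non-identifiability}

The following examples show that the conditions of Theorem~\ref{thm:main} cannot be weakened in the obvious ways.

\begin{Prop}\label{prop:sharp}
\begin{enumerate}[label=(\alph*)]
\item If $[M]_{-i}$ is not spanning for some $i$, the model is not identifiable. This is always the case when $r=2$ or $M<r$. If $\bm\phi$ is $C^1$, the offending model can be taken $C^1$.
\item Let $M=r\ge3$, $\Omega=\operatorname{int}\Delta_r$ and $\phi_i=\cos$ for all $i$. For every $\A$ in a nonempty open set, the model is not identifiable. The offending model has Lipschitz distortions without flat intervals and generates the same data distribution.
\item For every $\A$ and $\Omega$, there are quadratic distortions for which the model is not identifiable.
\end{enumerate}
\end{Prop}

By (a), the spanning condition for invertible distortions is necessary as well as sufficient, and the count $r$ in Theorem~\ref{thm:main}(iii) is optimal. By (b), the count $r+1$ in Theorem~\ref{thm:main}(ii) is optimal, and the $C^1$ condition on $\bm\psi$ in (iii) cannot be relaxed to a Lipschitz condition. By (c), the null set has to depend on $\bm\phi$.

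The offending domain $\Omega'$ in (b) is obtained by exchanging two slabs of the simplex. We do not know whether $r$ channels suffice for all countable-to-one distortions when both domains are required to be the whole simplex.

\section{Conclusion}

Invertibility of the individual sensors is not needed to identify a post-nonlinear mixture. For generic mixing, $r+1$ unsaturated channels determine the distortions and the latent vectors up to affine maps, with no continuity assumption. Under first-order smoothness, $r$ channels do so. Neither count can be lowered. The results concern noiseless data. Stability under noise and provably efficient algorithms for non-invertible distortions are not addressed here.

\section*{Appendix}

\section*{Some definitions and facts}

Besides standard real analysis, we use two published results. The second is needed only for Corollary~\ref{cor:finite}.

\begin{Fact}{(Lusin--Novikov, \cite[Theorem 18.10]{kechris})}\label{fact:ln}
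A Borel subset of $\R^2$ with countable vertical sections is a countable union of graphs of Borel functions with Borel domains.
\end{Fact}

\begin{Fact}{(\cite{wilkie}, \cite[Chapters 3 and 4]{dries})}\label{fact:omin}
The real field with the exponential function is o-minimal. Its definable sets have a dimension that adds under products and does not increase under projections. A definable subset of $\R^a\times\R^b$ whose fibers over $\R^a$ have dimension at most $k$ has dimension at most $a+k$. A definable subset of $\R^b$ has dimension less than $b$ if and only if its interior is empty, and it is then null.
\end{Fact}

We call a set $J$ of channels \emph{redundant} if it is nonempty and $J_{-i}$ is spanning for each $i\in J$. This property, like parallelism, is determined by which subsets of $J$ are dependent. An affine bijection $R$ of $\cH$ is \emph{$J$-aligned from $\A$ to $\B$} if $m_j\circ R=\kappa_j\circ\ell_j$ for each $j\in J$, where $\kappa_j$ is an affine bijection of $\R$. The $\kappa_j$ are the \emph{induced maps}. Note that a superset of a rigid set is rigid.

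\section*{Proofs}

\pf{Lemma~\ref{lem:fe}}
Two distinct affine functions agree in at most one point. Hence only countably many affine functions agree with $k_i$ on a set of positive measure. Let $P$ be the union of these sets of agreement. Suppose, for a contradiction, that $E\setminus\ell_i^{-1}(P)$ has positive measure.

Choose two further channels $i',i''\in I$. The $\ell_j$ with $j\in I\setminus\{i''\}$ extend to an affine coordinate system on $\cH$. By minimality of $I$, the function $\ell_{i''}$ is an affine function of these $\ell_j$ with all coefficients nonzero. By Fubini's theorem, we can fix all coordinates except $\ell_i$ and $\ell_{i'}$ so that the section of $E\setminus\ell_i^{-1}(P)$ has positive area.

Replace $\ell_i$ and $\ell_{i'}$ by affine functions $x$ and $y$ of them, so that $\ell_{i''}$ is a function of $x+y$ and the origin is a density point of the section. Dilate $x$ and $y$ by a common large factor, and put $\epsilon=1/10$. We obtain Borel functions with
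\[
f_1(x)+f_2(y)=f_3(x+y)\qquad\text{on a set }E_1\subseteq[-3,3]^2
\]
whose complement in the square has area less than $\epsilon$. Here $f_1$ is $k_i$ written in the variable $x$. With $P$ written in the same variable, $E_1$ misses $P\times\R$. Thus $P\cap[-3,3]$ has length less than $\epsilon$.

Fix $|t|\le1$. For $(x,y)\in[-2,2]^2$ outside a set of area less than $2\epsilon$, both $(x+t,y)$ and $(x,y+t)$ lie in $E_1$. For these points,
\[
f_1(x+t)-f_1(x)=f_2(y+t)-f_2(y).
\]
Fixing a suitable $y$, we find a number $\alpha(t)$ such that
\begin{equation}\label{eq:alpha}
f_1(x+t)-f_1(x)=\alpha(t)
\end{equation}
for all $x\in[-2,2]$ outside a set of length less than $\epsilon/2$.

If $|t|,|t'|,|t+t'|\le1$, there is $x\in[-1,1]$ such that \eqref{eq:alpha} holds at $(x,t)$, $(x+t,t')$ and $(x,t+t')$. Hence $\alpha(t+t')=\alpha(t)+\alpha(t')$. Choose $b$ so that $|f_1|\le b$ on $[-3,3]$ outside a set of length $\epsilon$. Then \eqref{eq:alpha} gives $|\alpha|\le2b$, and additivity gives $|\alpha(t)|\le2b/n$ for $|t|\le1/n$. So $\alpha$ is continuous and additive on $[-1,1]$, and therefore $\alpha(t)=\lambda t$ for some $\lambda$.

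By Fubini's theorem, there is $x_0\in[-2,2]$ with $f_1(x_0+t)=f_1(x_0)+\lambda t$ for all $t\in[-1,1]$ outside a set of length at most $\epsilon/4$. Hence $P\cap[-3,3]$ has length at least $2-\epsilon/4$, a contradiction. \done

\pf{Lemma~\ref{lem:cell}}
Let $S$ be a closed $(r-2)$-dimensional ball in $V\cap\{m_0=t_0\}$. There are countably many cells, so some cell $C=\{\h\in V:m_j(\h)\in Y_j,\ j\ge1\}$ meets $S$ in a set of positive $(r-2)$-dimensional measure. Choose a direction $\bm e$ along $\cH$ with $m_0(\h+u\bm e)=m_0(\h)+u$. For small $u$, the measure of $C\cap(S+u\bm e)$ is
\[
\int_S\prod_{j\ge1}1_{Y_j}\big(m_j(\h)+u\mu_j\big)\,d\h ,
\]
where the $\mu_j$ are constants. Each $m_j$ is nonconstant on $S$, so it carries the measure on $S$ to a measure with a bounded, compactly supported density. Translation is continuous in $L^1_{\rm loc}(\R)$, so the integral is continuous at $u=0$. Thus $C$ meets $\{m_0=t\}$ in positive measure for every $t$ in an open interval $L\ni t_0$. Fubini's theorem gives the claim. \done

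\pf{Proposition~\ref{prop:rigid}}
(a) If $K$ is not spanning, some nontrivial translation preserves every $\ell_j$ with $j\in K$, so $K$ is not rigid. For the converse, suppose that $\phi_i(g(t))=\phi_i(t)$ for uncountably many $t\notin F_i$. For all but countably many of them, this value is not in the finite set $\phi_i(F_i)$, and neither $t$ nor $g(t)$ is exceptional. Then $g(t)=t$. So $G_i$ is trivial, and every spanning set is rigid.

(b) We first show that $G_i$ is countable. By Fact~\ref{fact:ln}, the set $\{(t,t'):\phi_i(t)=\phi_i(t')\notin\phi_i(F_i)\}$ is a countable union of graphs of Borel functions. Each generator of $G_i$ agrees with one of these functions on a set of positive measure. A given function agrees in this way with only countably many affine maps. So there are countably many generators.

For $\lambda\ne0$, let $Z_i(\lambda)$ be the countable set of $\beta$ such that $t\mapsto\lambda t+\beta$ lies in $G_i$. If $\phi_i$ satisfies the smoothness assumption of Theorem~\ref{thm:main}(iii), add to $Z_i(\lambda)$ every $\beta$ for which some $u$ satisfies
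\begin{equation}\label{eq:tangent}
\phi_i(\lambda u+\beta)=\phi_i(u),\qquad\lambda\phi_i'(\lambda u+\beta)=\phi_i'(u).
\end{equation}
The enlarged set is still null. If $\phi_i'(u)=0$, then $u$ and $\lambda u+\beta$ are both critical points, which leaves countably many $\beta$. Otherwise they lie in components $O$ and $O'$ of $\{\phi_i'\ne0\}$. The function $\theta=(\phi_i|_{O'})^{-1}\circ\phi_i|_O$ is $C^1$ on an open interval, and \eqref{eq:tangent} says that $\beta$ is a critical value of $u\mapsto\theta(u)-\lambda u$. Such values form a null set by Sard's theorem, and there are countably many pairs $(O,O')$.

We prove the following statement for a.e.\ $\A$.
\begin{itemize}
\item[($*$)] Let $|K|=r-1$ and $i\notin K$. Let $T$ be $(K\cup\{i\})$-aligned from $\A$ to $\A$, with induced maps $g_j$. If $g_j\in G_j$ for all $j\in K$, and $g_i(t)=\lambda t+\beta$ with $\beta\in Z_i(\lambda)$, then $T$ is the identity.
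\end{itemize}
Almost every $\A$ is in general position. For such $\A$, the channels in $K\cup\{i\}$ satisfy a relation $\sum_jw_j\ell_j=\text{const}$ that is unique up to scale, and all $w_j$ are nonzero. Composing it with $T$ shows that all $g_j$ have the same slope $\lambda$. Hence $T\s-\lambda\s$ is the constant vector $\bm v$ determined by the nonsingular system
\[
\one^\ttt\bm v=1-\lambda,\qquad\bm a_j^\ttt\bm v=g_j(0)\quad(j\in K),
\]
and $\beta=\bm a_i^\ttt\bm v$. If $\bm v=\bm0$, then $\lambda=1$ and $T$ is the identity.

Now fix $K$, $i$ and a tuple $(g_j)_{j\in K}$ of elements of the groups $G_j$ with a common slope $\lambda$. There are countably many such choices. The vector $\bm v$ does not depend on $\bm a_i$. By Fubini's theorem, the matrices with $\bm v\ne\bm0$ and $\bm a_i^\ttt\bm v\in Z_i(\lambda)$ form a null set. Let $\cN$ be the union of these null sets and the set of matrices not in general position. Then ($*$) holds outside $\cN$, and it implies that every set of $r$ channels is rigid. \done

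\medskip
To prove Theorem~\ref{thm:main}, we need two more lemmas. Consider any two models and a set $J\subseteq[M]$. Let $U_J$ be the set of $\s\in\cH$ at which all channels in $J$ are active for the first model. Call $\h\in\cH$ a \emph{partner} of $\s$ if $\psi_j(m_j(\h))=\phi_j(\ell_j(\s))$ for all $j\in J$.

\begin{Lemma}\label{lem:branch}
\begin{enumerate}[label=(\alph*)]
\item Suppose that the points of $U_J$ that have a partner do not form a null set. Then every subset of $J$ that is dependent for $\B$ is dependent for $\A$.
\item Suppose that $J$ is redundant and has the same dependent subsets for $\A$ and $\B$. Then there are countably many maps $R_n$, each $J$-aligned from $\A$ to $\B$, such that for a.e.\ $\s\in U_J$ every partner of $\s$ is one of the points $R_n\s$.
\end{enumerate}
\end{Lemma}

\begin{Lemma}\label{lem:inj}
If $J$ is redundant and rigid, then for a.e.\ $\s\in U_J$ the only $\s'\in\cH$ with $\Phi(\s')=\Phi(\s)$ is $\s$.
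\end{Lemma}

\pf{Lemma~\ref{lem:branch}}
Let $Y_j$ be the set of $t$ for which $\phi_j(t)$ is not a value taken by $\phi_j$ or $\psi_j$ on its flat set. Then $Y_j$ is contained in $\R\setminus F_j$ and omits only countably many of its points. So a.e.\ $\s\in U_J$ has $\ell_j(\s)\in Y_j$ for all $j\in J$.

The Borel set $\{(t,t')\in Y_j\times\R:\phi_j(t)=\psi_j(t')\}$ has countable vertical and horizontal sections. By Fact~\ref{fact:ln}, it is a countable union of graphs of countable-to-one Borel functions, which we call branches. Let $\B_J$ be the submatrix with rows in $J$. For each choice $\bm k=(k_j)_{j\in J}$ of branches, define the Borel set
\[
E_{\bm k}=\big\{\s:\ (k_j(\ell_j(\s)))_{j\in J}\text{ is defined and lies in }\B_J\cH\big\}.
\]
There are countably many choices. For a.e.\ $\s\in U_J$ and every partner $\h$ of $\s$, some $\bm k$ satisfies $\s\in E_{\bm k}$ and $m_j(\h)=k_j(\ell_j(\s))$ for all $j\in J$. Moreover, a relation $\sum_{j\in I}w_jm_j=\text{const}$ with $I\subseteq J$ gives
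\begin{equation}\label{eq:branchsum}
\sum_{j\in I}w_jk_j(\ell_j(\s))=\text{const}\qquad\text{on }E_{\bm k}.
\end{equation}

(a) Some $E_{\bm k}$ has positive measure. Suppose that $w_i\ne0$ and that $I$ is independent for $\A$. Extend the $\ell_j$, $j\in I$, to a coordinate system. Some line on which only the coordinate $\ell_i$ varies meets $E_{\bm k}$ in positive length. By \eqref{eq:branchsum}, $k_i$ is constant on an uncountable set, which is impossible.

(b) Fix $\bm k$ and $i\in J$. Adding $i$ to $r-1$ independent channels of $J_{-i}$ gives a dependent set. A minimal dependent subset $I$ of it contains $i$ and has at least three elements. It is also minimal dependent for $\B$, so \eqref{eq:branchsum} holds with all $w_j\ne0$. Apply Lemma~\ref{lem:fe} to the functions $w_jk_j$, extended by zero.

Doing this for each $i\in J$, we cover $E_{\bm k}$, up to a null set, by countably many sets of positive measure on each of which $k_j\circ\ell_j=\kappa_j\circ\ell_j$ for all $j\in J$, with affine $\kappa_j$. Each $\kappa_j$ is nonconstant, since $k_j$ is countable-to-one. As $J$ is spanning, the affine map $\s\mapsto(\kappa_j(\ell_j(\s)))_{j\in J}$ is injective. It sends a set of positive measure, and hence all of $\cH$, into the affine space $\B_J\cH$. Since $\B_J$ is injective on $\cH$, this map equals $\B_J\circ R$ for a $J$-aligned $R$. These countably many maps $R$ have the required property. \done

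\pf{Lemma~\ref{lem:inj}}
Apply Lemma~\ref{lem:branch}(b) to two copies of the same model. If $\Phi(R_n\s)=\Phi(\s)$ on a subset of $U_J$ of positive measure, then the induced maps of $R_n$ lie in the groups $G_j$, $j\in J$. By rigidity, $R_n$ is the identity. The other $R_n$ contribute only a null set of points $\s$. \done

\pf{Theorem~\ref{thm:main}}
Take $\cN$ from the proof of Proposition~\ref{prop:rigid}. In case (ii), distinct channels are not parallel, so $J_{-i}=J\setminus\{i\}$ has at least $r$ elements for every pattern $J$. It is rigid by Proposition~\ref{prop:rigid}(b). Thus (ii) follows from (i).

We prove (i) and (iii) together. In both cases every pattern is redundant and rigid, by Proposition~\ref{prop:rigid}. Hence the conclusion of Lemma~\ref{lem:inj} holds for a.e.\ $\s\in\Omega$. Fix a matching model. By (C1), (C2) and Lemma~\ref{lem:branch}(a), applied in both directions, each pattern has the same dependent subsets for $\A$ and $\B$. So Lemma~\ref{lem:branch}(b) applies to each pattern, in both directions.

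Say that an affine bijection $T$ of $\cH$ \emph{fits} a nonempty open set $V\subseteq\Omega'$ if
\begin{equation}\label{eq:fit}
T\h\in\Omega\quad\text{and}\quad\Psi(\h)=\Phi(T\h)
\end{equation}
for a.e.\ $\h\in V$. By Lemma~\ref{lem:inj}, at most one map fits a given $V$. We will show that one map fits all of $\Omega'$.

\emph{Step 1: Labels.} Let $V\subseteq\Omega'$ be a nonempty open convex set on which the learned model has a constant set $J$ of active channels. Then $J$ is a pattern. By (C1) and Lemma~\ref{lem:branch}(b), there are countably many distinct maps $T_n$, each $J$-aligned from $\B$ to $\A$, such that the sets
\[
E_n=\{\h\in V:\eqref{eq:fit}\text{ holds with }T=T_n\}
\]
have positive measure and cover $V$ up to a null set. For $j\in J$, write $\ell_j\circ T_n=\tau_{n,j}\circ m_j$ and put
\[
P_{n,j}=\big\{t\in m_j(V):\ \tau_{n,j}(t)\in\ell_j(\Omega)\setminus F_j,\ \ \psi_j(t)=\phi_j(\tau_{n,j}(t))\big\}.
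\]
The function $\psi_j$ is countable-to-one on $m_j(V)$, so it takes values in $\phi_j(F_j)$ at only countably many points there. Therefore
\begin{equation}\label{eq:inP}
m_j(\h)\in P_{n,j}\quad\text{for all }j\in J\text{ and a.e. }\h\in E_n .
\end{equation}
In particular, for fixed $j$ the sets $P_{n,j}$ cover $m_j(V)$ up to a null set. The definition of $G_j$ gives
\begin{equation}\label{eq:coset}
P_{n,j}\cap P_{n',j}\text{ has positive measure}\quad\Longrightarrow\quad\tau_{n,j}\circ\tau_{n',j}^{-1}\in G_j .
\end{equation}
So, outside a Borel null set, we may label $t\in P_{n,j}$ by the coset $\gamma_j(t)=G_j\tau_{n,j}$. Give that null set one extra label. Then $\gamma_j$ is a Borel map from $m_j(V)$ to a countable set.

The map $T_n\circ T_{n'}^{-1}$ is $J$-aligned from $\A$ to $\A$, with induced maps $\tau_{n,j}\circ\tau_{n',j}^{-1}$. Consequently, for every rigid $K\subseteq J$,
\begin{equation}\label{eq:decode}
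G_j\tau_{n,j}=G_j\tau_{n',j}\ \text{ for all }j\in K\quad\Longrightarrow\quad n=n'.
\end{equation}

\emph{Step 2: The labels are constant.} Fix $i\in J$ and $t_0\in m_i(V)$. We show that $\gamma_i$ is a.e.\ constant near $t_0$.

In case (i), apply Lemma~\ref{lem:cell} with $m_0=m_i$ and the labels $\gamma_j$, $j\in J_{-i}$. It gives a cell $C$ and an interval $L$. These labels are fixed on $C$, and $J_{-i}$ is rigid. By \eqref{eq:inP} and \eqref{eq:decode}, a.e.\ point of $C$ lies in one and the same $E_n$. By \eqref{eq:inP} and Lemma~\ref{lem:cell}, $P_{n,i}$ contains a.e.\ point of $L$, as required.

In case (iii), we have $J=[M]$. Choose a set $K$ of $r-1$ channels other than $i$, and use the finer labels
\[
\Gamma_j(t)=\{\tau_{n,j}:t\in P_{n,j}\},\qquad j\in K .
\]
The function $\phi_j$ is finite-to-one on the bounded interval $\ell_j(\Omega)$. Hence $\Gamma_j(t)$ is finite, except at the countably many $t$ where two distinct maps $\tau_{n,j}$ agree. Give those points one extra label. Then $\Gamma_j$ takes countably many values, and Lemma~\ref{lem:cell} gives a cell $C$ and an interval $L$.

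Let $\mathcal I$ be the set of $n$ such that, for every $j\in K$, $\tau_{n,j}$ belongs to the value of $\Gamma_j$ on $C$. This set is finite, because the maps $\tau_{n,j}$, $j\in K$, determine $T_n$. Since $C$ has positive measure, \eqref{eq:coset} gives $\tau_{n,j}\circ\tau_{n',j}^{-1}\in G_j$ for all $n,n'\in\mathcal I$ and $j\in K$. By \eqref{eq:inP} and Lemma~\ref{lem:cell}, the sets $P_{n,i}$, $n\in\mathcal I$, cover $L$ up to a null set.

For $n\in\mathcal I$, let $L_n$ be the set of points of $L$ at which $\psi_i$ and $\phi_i\circ\tau_{n,i}$ have the same value and the same derivative. It is closed in $L$. It contains all non-isolated points of $P_{n,i}\cap L$, hence all but countably many points of that set. The finite union of the $L_n$ is therefore closed and dense in $L$, so it equals $L$.

If $t\in L_n\cap L_{n'}$, the slope and intercept of $\tau_{n,i}\circ\tau_{n',i}^{-1}$ satisfy \eqref{eq:tangent} at $u=\tau_{n',i}(t)$. Then ($*$), applied to $T_n\circ T_{n'}^{-1}$, gives $n=n'$. So the $L_n$ are disjoint. As $L$ is connected, only one of them is nonempty, and the corresponding $P_{n,i}$ contains a.e.\ point of $L$.

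In both cases, $\gamma_i$ is a.e.\ constant near every point of the interval $m_i(V)$, and hence on the whole interval. This holds for all $i\in J$. By \eqref{eq:inP} and \eqref{eq:decode} with $K=J$, there is only one map $T_n$. Thus a $J$-aligned map fits $V$.

\emph{Step 3: Crossing a saturation boundary.} Call the hyperplanes $\{m_j=e\}$ \emph{walls}, where $e$ ranges over the finite endpoints of the flat intervals of $\psi_j$. There are finitely many walls. Remove from $\Omega'$ the intersections of distinct walls. These have codimension two, so the remaining open set $\Omega''$ is connected. Each point of $\Omega''$ is the center of a ball in $\Omega''$ that meets either no wall, or exactly one wall, which passes through the center. We claim that some map fits this ball.

If the ball meets no wall, Step 2 applies. This is always so in case (iii). Indeed, if a wall met $\Omega'$, some channel would be inactive on an open set, contrary to (C2).

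Otherwise Step 2 gives maps $T$ and $\widetilde T$ that fit the two open half-balls. Let $J$ be the active set on the first half. Let $K$ consist of the $j\in J$ for which $m_j$ is nonconstant on the wall. Then $K$ is $J$ or some $J_{-i}$, so it is rigid. Each $j\in K$ is active on both halves, so $T$ and $\widetilde T$ have induced maps $\tau_j$ and $\widetilde\tau_j$. The images of the two halves under $m_j$ share an open interval. For a.e.\ $t$ in that interval,
\[
\phi_j(\tau_j(t))=\psi_j(t)=\phi_j(\widetilde\tau_j(t))\notin\phi_j(F_j).
\]
Hence $\widetilde\tau_j\circ\tau_j^{-1}\in G_j$ for all $j\in K$. Rigidity gives $\widetilde T=T$, which proves the claim.

Maps that fit overlapping balls are equal. Since $\Omega''$ is connected and $\Omega'\setminus\Omega''$ is null, a single map $T$ fits $\Omega'$.

\emph{Step 4: Conclusion.} The map $T^{-1}$ is the restriction to $\cH$ of an invertible matrix $\W$ with $\one^\ttt\W=\one^\ttt$. Every pattern is the active set on some ball in $\Omega'$, so $T$ is $J$-aligned for every pattern $J$. Every channel lies in a pattern. Therefore $m_i(\W\s)=d_i\ell_i(\s)+c_i$ on $\cH$ for all $i$, with $d_i\ne0$. This is (a). Together with \eqref{eq:fit}, it gives (b).

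By Lemma~\ref{lem:branch}(b), applied to each pattern, there are countably many affine bijections $R_n$ such that, for a.e.\ $\s\in\Omega$, every solution $\h\in\Omega'$ of $\Psi(\h)=\Phi(\s)$ is one of the points $R_n\s$. For a.e.\ $\s$, none of these points lies in the null subset of $\Omega'$ where \eqref{eq:fit} fails. Every solution then satisfies $\Phi(T\h)=\Phi(\s)$, and Lemma~\ref{lem:inj} gives $\h=\W\s$. By (C1), a solution exists for a.e.\ $\s$. So $\W\Omega\subseteq\Omega'$ up to a null set, and \eqref{eq:fit} gives the reverse inclusion. This proves (c). \done

\pf{Corollary~\ref{cor:finite}}
The true parameters attain the value zero in \eqref{eq:ls}, so every minimizer fits the data exactly. Collect $\B$ and the network weights in $\bm\theta\in\R^a$, where $a=M(3q+r+1)$. The sets
\[
V_{\bm\theta}=\{\s\in\cH:\Phi(\s)\in\Psi_{\bm\theta}(\cH)\}
\]
form a definable family in the real exponential field. Consider the definable set of tuples $(\bm\theta,\s_1,\dots,\s_N)$ such that $V_{\bm\theta}$ has empty interior and contains every $\s_n$. By Fact~\ref{fact:omin}, its dimension is at most $a+N(r-2)<N(r-1)$. Its projection to $\cH^N$ is therefore null. So, almost surely, $V_{\bm\theta}$ has nonempty interior for every minimizer.

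Fix such a $\bm\theta$. No coordinate of $\Phi$ is constant on an open set, so all $\psi_i$ and $m_i$ are nonconstant. The $\phi_i$ and $\psi_i$ are thus admissible with empty flat sets. By Lemma~\ref{lem:branch}(a), a set that is dependent for $\B$ is dependent for $\A$. Conversely, a set that is dependent for $\A$ has at least $r$ elements, so it is dependent for $\B$.

Lemma~\ref{lem:branch}(b) now gives an $[M]$-aligned map $R$ with $\Psi_{\bm\theta}\circ R=\Phi$ on a set of positive measure. By analyticity, this holds on all of $\cH$. Taking for $\W$ the matrix of $R$, we get (a) and (b). Also $\Phi(R^{-1}\h_n)=\Phi(\s_n)$. The null set in Lemma~\ref{lem:inj} does not depend on $\bm\theta$, and the samples almost surely avoid it. Hence $\h_n=\W\s_n$. Finally, $\bm S$ almost surely has rank $r$, so the last claim follows from Theorem~\ref{thm:volmin}. \done

\pf{Proposition~\ref{prop:sharp}}
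(a) Choose $\bm e\ne\bm0$ with $\one^\ttt\bm e=0$ and $\bm a_j^\ttt\bm e=0$ for all $j\in[M]_{-i}$. If $\bm a_i^\ttt\bm e=0$, then $\A\bm e=\bm0$. The model, matched with itself, then violates the uniqueness in Definition~\ref{def:id}(c).

Otherwise scale $\bm e$ so that $\bm a_i^\ttt\bm e=1$, and put $Q(\s)=\s+\ell_i(\s)^3\bm e$. This is a diffeomorphism of $\cH$ that is not affine on any open set. For each $j$ we have $\ell_j\circ Q=\theta_j\circ\ell_j$ with a diffeomorphism $\theta_j$ of $\R$, which is the identity if $j\in[M]_{-i}$. The model with $\psi_j=\phi_j\circ\theta_j$, $\B=\A$ and $\Omega'=Q^{-1}(\Omega)$ has $\Psi=\Phi\circ Q$, and it matches the true one. Definition~\ref{def:id}(c) would force $Q^{-1}$ to be affine on $\Omega$, which is false.

If $r=2$, then $[M]_{-i}$ is empty. If $M<r$, it has at most $r-2$ elements. In neither case is it spanning.

(b) Let $\A$ be in general position, and use $u_j=\ell_j(\s)$, $j<r$, as coordinates on $\cH$. Let $w\ne0$ be the coefficient of $u_1$ in $\ell_r$. Suppose that $\Omega$ contains a closed segment along which only $u_1$ varies, and varies by more than $3\pi+2\pi/|w|$. This is an open condition on $\A$. It holds for all large multiples of any matrix in general position, because scaling $\A$ does not change $w$.

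Choose $p\in(\pi,\pi+2\pi/|w|]$ with $wp\in2\pi\mathbb Z$. Choose $t_1\in-p/2+\pi\mathbb Z$ so that the four numbers
\[
t_1<t_2=t_1+\pi<t_3=t_1+p<t_4=t_2+p
\]
lie inside the $u_1$-range of the segment. Then $\cos t_1=\cos t_3$ and $\cos t_2=\cos t_4$. Let $k:\R\to\R$ exchange $(t_1,t_2)$ and $(t_3,t_4)$ by the translations $\pm p$, and fix all other points. The function $\psi_1=\cos\circ\,k$ is continuous, Lipschitz and countable-to-one. Put $\psi_j=\cos$ for $j>1$, $\B=\A$, and
\[
Q(u_1,u_2,\dots,u_{r-1})=(k(u_1),u_2,\dots,u_{r-1}).
\]
The map $Q$ is a measure-preserving involution, and it changes $\ell_r$ by multiples of $2\pi$. Hence $\Psi\circ Q=\Phi$.

Let $V\subseteq\Omega$ be a thin open coordinate box around the segment, so that $Q(V)=V$. The hyperplanes $\{u_1=t_j\}$ cut $\Omega$ into five open convex pieces. Each piece meets $V$, and $Q$ acts on it as a translation. The union $\Omega'$ of $V$ and the five translated pieces is thus open and connected, and it equals $Q(\Omega)$ up to a null set.

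If $\s$ has a positive density on $\Omega$, then $\h=Q(\s)$ has a positive density on $\Omega'$, and $\Psi(\h)=\Phi(\s)$. So the two models generate the same distribution, and they match. But $Q$ is the identity on one piece and a nontrivial translation on another. No $\W$ can therefore satisfy Definition~\ref{def:id}(c).

(c) Fix $\s_0\in\Omega$ and let $\phi_i(t)=(t-\ell_i(\s_0))^2$. Then $\Phi(\s)=\Phi(2\s_0-\s)$, so the uniqueness in Definition~\ref{def:id}(c) fails near $\s_0$. \done

\end{document}
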